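# Optimal In-Context Reward Adaptation from a Single Response per Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model for Reinforcement Learning from Human Feedback (RLHF) has to serve people who were absent from its training data. Sun, Xu and Wei (2026) showed that a trained linear-attention layer can do so in context when choices come with response times. Their squared error is $O(1/M+1/N+1/K)$, where $M$ and $N$ are the test and training prompt lengths and each comparison is answered by $K$ annotators with identical rewards. We determine the optimal error and attain it. Appending $\log_3\log(MK)+O(1)$ fixed linear-attention layers to their trained layer gives error $(1+o(1))V(\theta)/(MK)$ for every unseen reward parameter $\theta$, with $V$ explicit. This holds with $K=1$, for every $N$, and under a shift of the feature distribution. The constant is locally minimax optimal among all predictors, and under feature shift the depth is optimal up to an additive constant. We also find the exact convergence rate of their training problem, and we extend their impossibility theorem for binary labels to every fixed depth and almost every human.

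## 1 Introduction

People disagree about which model outputs are good, and a deployed system keeps meeting new people. Fitting a reward model for each of them is expensive. In-context reward adaptation, proposed by Sun et al. (2026), avoids this cost: a transformer reads a new person's comparisons and predicts that person's reward with no weight update.

Sun et al. analyze one linear-attention layer. They give an example in which it stays biased when it sees only binary choices. They then label each comparison with the ratio of mean choice to mean response time, and prove that the trained layer has squared error $O(1/M+1/N+1/K)$ on any unseen human.

This guarantee needs $K\to\infty$, so every comparison must be repeated by many people who are known to share the new user's reward. We show that the requirement comes from the model: at finite $K$, its error has a floor of exact order $K^{-2}$. Better labels can remove the floor. In dimension at least two, however, no choice of labels lets one linear-attention layer make full use of the $MK$ responses it is given.

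Our main result removes both problems. We keep the trained layer and its training objective, weight each demonstration by its response time, and add a few layers that each cube the factor multiplying the trained layer's error. The resulting error is
$$
\frac{\operatorname{tr}\big(\Sigma J(\theta)^{-1}\big)}{MK}\,\big(1+O(M^{-1/2})\big),
$$
where $\Sigma$ is the feature second-moment matrix and $J(\theta)$ is the Fisher information of one timed response (Theorem 4 and Corollary 1). The additive terms in $N$ and $K$ are gone. Theorem 5 gives matching lower bounds for the constant and for the depth.

We also strengthen two theorems of Sun et al. in their own setting. Their training bound $O(N^{-1/2}+K^{-1/2})$ becomes $\Theta(N^{-1})$ (Theorem 3). Their counterexample for binary labels becomes a statement about every bounded feature distribution, every fixed transformer with analytic layers, and almost every reward parameter (Theorem 1).

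### Related Work

**Reward estimation with response times.** Li et al. (2024) use the ratio of mean choice to mean time in linear bandits. Sawarni et al. (2025) give a Neyman-orthogonal loss with asymptotic guarantees for linear rewards. The closest statistical work is Echenique et al. (2025), who observe that the drift–diffusion log-likelihood is a time-weighted quadratic. We take that observation from them. For averaged stochastic gradient descent started at zero, on $n$ responses with features of norm at most $B$, they prove an error bound of order $s(d+s^2)/n$, where $s=1+B\|\theta\|$. Our leading term is at most $4ds/n$, has the optimal constant, and is attained in context. Echenique et al. (2026) construct an unbiased drift estimate from a single timed response. Using it as a label removes the bias in $K$, but the resulting one-layer model is still subject to Theorem 2. Correcting a pilot estimate with the likelihood is a classical idea (van der Vaart, 1998, §5.7).

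**In-context learning.** Zhang et al. (2024) solve the training problem for one linear-attention layer in Gaussian regression, where a $d/M$ error also appears. Von Oswald et al. (2023) introduced layers that precondition the features. Fu et al. (2024), Giannou et al. (2024) and Vladymyrov et al. (2024) reach accuracy $\varepsilon$ at depth $O(\log\log(1/\varepsilon))$ through second-order iterations. Our recursion is the classical third-order hyperpower iteration. We realize each step with one layer by using a complex step size, which we have not seen elsewhere, and this makes the leading constant of the depth optimal. Gatmiry et al. (2024) prove depth lower bounds in the condition number by rescaling the prompt, and we adapt their device to the dependence on accuracy. Bai et al. (2023) and Zhang and Cao (2026) perform logistic regression in context with growing depth. The view of attention as a map on measures, used for Theorem 1, is standard (Furuya et al., 2025).

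## 2 In-Context Learning Framework

### 2.1 Human Preference Model

We use the model of Sun et al. (2026). A comparison is described by the difference $\phi\in\mathbb R^d$ between the features of two responses, with $\phi\sim P$. A human with parameter $\theta$ has reward gap $v=\theta^\top\phi$. Training humans are drawn from $\mathcal H$, independently of the features. As in that paper, we assume
$$
\|\phi\|\le B\ \text{ a.s.},\qquad \Sigma:=\mathbb E[\phi\phi^\top]\succeq\lambda I\ \text{ for some }\lambda>0, \tag{1}
$$
and that $\mathbb E_{\mathcal H}[\theta\theta^\top]$ is finite and has full rank.

The human follows the process $r\mapsto vr+W(r)$, with $W$ a standard Brownian motion, until it reaches $\pm\frac12$. The hitting time is the response time $t$, and the sign is the choice $z$. We use the following standard facts (Revuz and Yor, 1999; Echenique et al., 2025). The law $\mathbb P_v$ of $(z,t)$ satisfies
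$$
\frac{d\mathbb P_v}{d\mathbb P_0}=e^{vz/2-v^2t/2},\qquad 
\mathbb E_v e^{-\beta t}=\frac{\cosh(v/2)}{\cosh\big(\tfrac12\sqrt{v^2+2\beta}\big)}\quad(\beta\ge-1). \tag{2}
$$
The variables $z$ and $t$ are independent, and $\mathbb P_v(z=1)=\sigma(v)$ with $\sigma$ the sigmoid. Moreover,
$$
\tau(v):=\mathbb E_v t=\frac{\tanh(v/2)}{2v},\qquad \tau(0)=\tfrac14,\qquad \mathbb E_v z=2v\,\tau(v).
$$

### 2.2 In-Context Prediction

**Preference demonstrations.** A prompt contains i.i.d. demonstrations $\omega_1,\dots,\omega_M$ and an independent query $\phi_q\sim P$. Demonstration $\omega_l$ consists of $\phi_l$ and $K\ge1$ independent responses to it. Let $z_l$ and $t_l$ be their mean choice and mean time, and put $v_l=\theta^\top\phi_l$ and $o_l=z_l/(2t_l)$. The risk of a prediction $\hat o$ is
$$
\mathcal R(\theta)=\mathbb E\big(\hat o-\theta^\top\phi_q\big)^2 .
$$
Our labels and target are half those of Sun et al., which changes no minimizer. We write $\|x\|_\Sigma^2=x^\top\Sigma x$.

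**Transformer architecture.** A linear-attention layer updates each token $h_n$, $n\in\{1,\dots,M,q\}$, by
$$
h_n\leftarrow h_n+\sum_{\text{heads}}\frac1M\sum_{l=1}^M W^Vh_l\,\big(h_l^\top W^{KQ}h_n\big). \tag{3}
$$
Each head has its own real matrices $W^V$ and $W^{KQ}$. The prediction is a linear function of the final query token.

### 2.3 Training Procedure

The one-layer model of Sun et al. has a trainable matrix $U\in\mathbb R^{d\times d}$ and predicts $\tilde\theta^\top\phi_q$, where
$$
\tilde\theta=U^\top\frac1M\sum_{l=1}^M o_l\phi_l. \tag{4}
$$
We denote its risk by $\mathcal R_{\rm one}$. It is trained on prompts of length $N$, with $\theta\sim\mathcal H$, by minimizing
$$
\mathcal L_{N,K}(U)=\tfrac12\,\mathbb E\big(\tilde\theta^\top\phi_q-o_q\big)^2 .
$$
Here $o_q$ is formed from $K$ responses to the query. We leave this procedure unchanged.

## 3 Impossibility of Adaptation from Binary Preferences or a Single Layer

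This section identifies two obstructions. One concerns the feedback and the other concerns the depth.

### 3.1 Binary Preferences at Any Fixed Depth

Call a network an *analytic transformer on binary labels* if it has the following form. Each demonstration, with its times deleted, and the query are embedded in $\mathbb R^m$ by bounded measurable maps. Finitely many layers
$$
h_n\leftarrow\Phi_j\Big(h_n,\ \frac1M\sum_{l=1}^M\Psi_j(h_n,h_l)\Big)
$$
are then applied, followed by a linear readout. The maps $\Psi_j:\mathbb R^{2m}\to O_j$ and $\Phi_j:\mathbb R^m\times O_j\to\mathbb R^m$ are real analytic, and $O_j$ is an open convex subset of a Euclidean space.

The class contains multi-head linear attention. It contains softmax attention, for which $\Psi_j$ lists the numerators and the positive denominators. It also allows residual connections, GELU feed-forward blocks, and layer normalization with a positive offset. The next theorem is proved in Appendix A.

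**Theorem 1 (Generic Failure with Binary Labels).** *Fix any $P$ satisfying (1), any finite $K$, and any analytic transformer on binary labels. As $M\to\infty$, its output converges almost surely to a bounded function $F(\theta,\phi_q)$. For every nonzero query $\phi_q$,*
$$
\big|\sigma(F(\theta,\phi_q))-\sigma(\theta^\top\phi_q)\big|>0\qquad\text{for Lebesgue-almost every }\theta\in\mathbb R^d .
$$

The displayed quantity is the limiting total variation distance in Theorem 2 of Sun et al. That theorem shows positivity for one layer and for particular $P$, $\mathcal H$ and $\theta$. Theorem 1 allows arbitrary weights, so it applies however the network was trained.

Binary labels do identify $\theta$. Indeed, $\mathbb E[z\phi]$ is the gradient of the strictly convex function $2\,\mathbb E\log\cosh(\theta^\top\phi/2)$. The obstruction is that a fixed network maps bounded tokens to bounded outputs, and analyticity spreads the resulting error to almost every $\theta$.

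### 3.2 One Layer with Any Feedback

One layer of the form (3), with any token-wise embedding and any number of heads, outputs an average over demonstrations. This alone limits its accuracy (see Appendix B).

**Theorem 2 (One-Layer Barrier).** *Let $\hat o=\frac1M\sum_l\psi(\omega_l,\phi_q)$ for a measurable function $\psi$, which may use the response times. Let $\Sigma^{1/2}\theta$ be uniform on the sphere of radius $\rho>0$. Then, for every $P$ satisfying (1) and every $K$,*
$$
\mathbb E_\theta\,\mathcal R(\theta)\ \ge\ \frac{(d-1)\rho^2}{M+d-1}.
$$

The bound is quadratic in the preference strength $\rho$ and does not improve with $K$. The optimal risk, found next, is linear in the strength and proportional to $1/K$.

## 4 Optimal In-Context Reward Adaptation with Response Time

**Training objective and its exact rate.** We first determine how the one-layer model behaves (see Appendix C).

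**Theorem 3 (Sharp Training Rate).** *For all $N,K\ge1$, the loss $\mathcal L_{N,K}$ is strongly convex. Let $U^*_{N,K}$ be its minimizer. There is $K_0=K_0(P,\mathcal H)$, with $K_0=1$ if $\mathcal H$ has full support, such that the following hold uniformly in $N\ge1$ and $K\ge K_0$.*

*(i) $\|U^*_{N,K}-\Sigma^{-1}\|_F=O(1/N)$. For $d\ge2$ this norm is $\Theta(1/N)$.*

*(ii) For each fixed $\theta$, the trained layer has $\mathcal R_{\rm one}(\theta)=O(M^{-1}+N^{-2}+K^{-2})$.*

*(iii) For each fixed $\theta\ne0$, $\lim_{M,N\to\infty}\mathcal R_{\rm one}(\theta)=\Theta(K^{-2})$.*

Parts (i) and (ii) sharpen Theorem 3 and Corollary 1 of Sun et al. for the same model. For $K<K_0$ their bounds are of constant order. Part (iii) shows that longer prompts cannot replace repeated annotation in that model.

**Weighting by time.** Define
$$
A=\frac1M\sum_l t_l\phi_l\phi_l^\top,\qquad b=\frac1{2M}\sum_l z_l\phi_l .
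$$
By (2), the log-likelihood of the prompt is $MK(\theta^\top b-\frac12\theta^\top A\theta)$ up to a constant. Maximizing it is least squares on the labels $o_l$ with weights $t_l$. The Fisher information per response and the associated risk constant are
$$
J(\theta)=\mathbb E\big[\tau(\theta^\top\phi)\,\phi\phi^\top\big],\qquad V(\theta)=\operatorname{tr}\big(\Sigma J(\theta)^{-1}\big).
$$
Put $s=1+B\|\theta\|$. Lemma 1(a) gives $\Sigma/(4s)\preceq J(\theta)\preceq\Sigma/4$, so $4d\le V(\theta)\le4ds$.

**Prompt construction.** Let $\nu=B^2\max\{1,\frac1M\sum_lt_l\}$ and $w_l=t_l/\nu$. We extend the prompt of Sun et al. by three blocks of rows:
$$
\begin{bmatrix}\phi\\ o\\ u\\ u'\\ e\end{bmatrix}=
\begin{bmatrix}
\phi_1&\cdots&\phi_M&\phi_q\\
o_1&\cdots&o_M&0\\
\sqrt{w_1}\,\phi_1&\cdots&\sqrt{w_M}\,\phi_M&\phi_q\\
0_d&\cdots&0_d&0_d\\
\sqrt{w_1}\,o_1&\cdots&\sqrt{w_M}\,o_M&0
\end{bmatrix}.
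$$

**The network.** Write $\zeta_n=u_n+\mathrm i\,u_n'$ and $\alpha=\frac12+\frac{\mathrm i}{2\sqrt3}$. The network applies the following $L+2$ layers and outputs $-e_q$:
$$
e_n\leftarrow e_n-\frac1M\sum_l o_l\,\phi_l^\top Uu_n, \tag{5}
$$
$$
\zeta_n\leftarrow\zeta_n-\frac{3^j\alpha}{M}\sum_l\big(u_lu_l^\top+u_l'u_l'^\top\big)\zeta_n\qquad(j=0,\dots,L-1), \tag{6}
$$
$$
e_n\leftarrow e_n-\frac{3^L}{M}\sum_l e_l\big(u_l^\top u_n+u_l'^\top u_n'\big). \tag{7}
$$
Layer (5) is the trained layer (4), and it leaves its residuals in the row $e$. Layers (6) whiten the time-weighted features. Layer (7) regresses the residuals on them.

All these layers have the form (3) with real weights. Layers (5) and (7) use one head. Layer (6) uses four, one for each choice of key block and query block in $\{u,u'\}$. Its value matrix multiplies the key block by $-3^j\alpha$ for query $u$, or by $-3^j\mathrm i\alpha$ for query $u'$, and writes the real and imaginary parts to $u$ and $u'$.

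**Optimal adaptation for unseen humans.** Let $\mathcal R_L$ be the risk of this network. The following theorem and corollary are our main result (see Appendix D).

**Theorem 4 (Risk of the Corrected Transformer).** *Let $\|U\|_F\le R$, and let the test feature distribution $P$ satisfy (1). There are constants $C>0$ and $c\in(0,1]$, depending only on $d,B,\lambda,R$, such that for all $\theta\in\mathbb R^d$, $K\ge1$, $L\ge0$ and $M\ge s$,*
$$
\left|\sqrt{\mathcal R_L(\theta)}-\sqrt{\frac{V(\theta)}{MK}}\right|
\le C\left[\frac{s}{M\sqrt K}+e^{-c3^L/s}\left(\sqrt{\mathcal R_{\rm one}(\theta)}+\sqrt{\frac{V(\theta)}{MK}}\right)+(s+3^L)e^{-cM}\right].
$$
*Moreover, $\mathcal R_{\rm one}(\theta)\le Cs^2$.*

The entire error of the trained layer, including its bias in $N$ and $K$, is thus multiplied by a factor that decays doubly exponentially in the depth.

**Corollary 1 (Optimal In-Context Adaptation).** *Fix $\bar s\ge1$ and take $L=\lceil\log_3(c^{-1}\bar s\log(MK))\rceil$. As $M\to\infty$,*
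$$
\mathcal R_L(\theta)=\frac{V(\theta)}{MK}\big(1+O(M^{-1/2})\big),
$$
*uniformly over $1\le K\le e^{cM}$, $\|U\|_F\le R$, all $P$ satisfying (1), and all $\theta$ with $s\le\bar s$. With $L=\lceil2\log_3\log(MK)\rceil$, which uses no bound on $\theta$, the same expansion holds for every $\theta\in\mathbb R^d$.*

In particular, one response per comparison suffices. The matrix $U$ may be trained with any $N$, any $\mathcal H$, and a feature distribution different from the test distribution. Since $\sigma$ is $\frac14$-Lipschitz, the mean squared total variation error of the predicted preference is at most $\mathcal R_L/16$.

**Matching lower bounds.** Neither the constant nor the growth of the depth can be improved (see Appendix E).

**Theorem 5 (Optimality of the Constant and the Depth).**

*(i) For every $\theta_0$ and every sequence of predictors, even ones that know $P$ and see all $MK$ individual responses,*
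$$
\liminf_{MK\to\infty}\ \sup_{\|\theta-\theta_0\|_\infty\le(MK)^{-1/4}}MK\,\mathcal R(\theta)\ \ge\ V(\theta_0).
$$
*For predictors that see only binary labels, the same holds with $\tau$ replaced by $\sigma'$ in the definition of $V$.*

*(ii) Consider a network of $\ell$ layers (3) with any width, heads and weights. Suppose its prompt entries are affine in $(\phi_1,\dots,\phi_M,\phi_q)$, with coefficients that are arbitrary functions of the choices and times. Let $P_a$ be the law of $a\phi$ for $\phi\sim P$, and let $\mathcal R(\cdot\,;P_a)$ be the risk under $P_a$. Then for all $\theta$, $M$ and $K$,*
$$
\sup_{a\in[1/2,1]}\mathcal R(\theta/a;P_a)\ \ge\ 36^{-3^\ell}\operatorname{Var}_P(\theta^\top\phi).
$$

When this variance is positive, risk $O(1/(MK))$ on the family in (ii) requires $\ell\ge\log_3\log(MK)-O(1)$. Our network belongs to the class in (ii). By Corollary 1, applied with $\lambda/4$ in place of $\lambda$, it attains the optimal risk on the whole family at depth $\log_3\log(MK)+O(1)$.

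## 5 An Example

Let $\phi$ be uniform on the $2d$ signed coordinate vectors. For $d=1$ this is the distribution in the counterexample of Sun et al. Then
$$
V(\theta)=\sum_j2\theta_j\coth(\theta_j/2)\le\sum_j(4+2|\theta_j|),
$$
while the constant for binary labels is $\sum_j4\cosh^2(\theta_j/2)$. For preference strength $\|\theta\|_\Sigma=\rho$, the theorems give the following leading terms as $M\to\infty$.

| Setting | Risk | Where |
|---|---|---|
| Binary labels, any predictor | at least $d\,e^{\rho}/(MK)$ | worst case near $(\rho,\dots,\rho)$ |
| Response times, one linear-attention layer | at least $(d-1)\rho^2/M$ | on average over the sphere |
| Response times, network (5)–(7) | at most $d(4+2\rho)/(MK)$ | everywhere on the sphere |

## 6 Limitations

Only $U$ is trained. The weights in (6) and (7) are set explicitly, and we do not claim that end-to-end training finds them. The depth lower bound concerns linear attention and uses a rescaling of the features, so a network tailored to one known $P$ might be shallower. Theorem 1 concerns fixed networks and does not cover ReLU activations. The lower-order terms in Theorem 4 depend on $d$ and $\lambda$ through constants that we have not optimized. Like Sun et al., we assume a known decision boundary and no non-decision time. We report no experiments.

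## 7 Conclusion

Response times allow in-context reward adaptation at the optimal statistical rate from one answer per comparison. A fixed analytic transformer on binary labels is biased for almost every human, and one linear-attention layer cannot use timed responses efficiently in dimension two or more. Time weighting and $\log_3\log(MK)+O(1)$ further layers attain the Fisher information bound, and linear attention needs that depth once the feature scale may shift.

## References

- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei (2023). Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*.
- F. Echenique, A. Fallah, M. I. Jordan (2025). A general framework for estimating preferences using response time data. arXiv:2507.20403.
- F. Echenique, A. Fallah, B. Huang, M. I. Jordan (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.
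- D. Fu, T.-Q. Chen, R. Jia, V. Sharan (2024). Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*.
- T. Furuya, M. V. de Hoop, G. Peyré (2025). Transformers are universal in-context learners. *ICLR*.
- K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka, S. Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- R. D. Gill, B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- S. Li, Y. Zhang, Z. Ren, C. Liang, N. Li, J. A. Shah (2024). Enhancing preference-based linear bandits via human response time. *NeurIPS*.
- D. Revuz, M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
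- T. J. Rivlin (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.
- A. Sawarni, S. Sarmasarkar, V. Syrgkanis (2025). Preference learning with response time: Robust losses and guarantees. arXiv:2505.22820.
- Z. Sun, Z. Xu, E. Wei (2026). In-context reward adaptation for robust preference modeling. arXiv:2605.30323.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge (2024). Linear transformers are versatile in-context learners. *NeurIPS*.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- C. Zhang, Y. Cao (2026). Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
- R. Zhang, S. Frei, P. L. Bartlett (2024). Trained transformers learn linear models in-context. *JMLR* 25.

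## A Proof of Theorem 1

Let $h^0$ be the embedding, and let $\omega$ range over binary demonstrations and queries. For a probability measure $\mu$ on demonstrations, set $h^0_\mu=h^0$ and
$$
h^j_\mu(\omega)=\Phi_j\Big(h^{j-1}_\mu(\omega),\int\Psi_j\big(h^{j-1}_\mu(\omega),h^{j-1}_\mu(\omega')\big)\,\mu(d\omega')\Big).
$$
The network computes this recursion at the empirical measure $\mu_M$. Let $\mu_\theta$ be the law of one demonstration, and let $F(\theta,\phi_q)$ be the readout at $\mu_\theta$.

*Boundedness.* Let $\mathcal K_0$ be the closure of the range of $h^0$. Define
$$
\mathcal C_j=\operatorname{conv}\Psi_j(\mathcal K_{j-1}\times\mathcal K_{j-1})\subset O_j,\qquad \mathcal K_j=\Phi_j(\mathcal K_{j-1}\times\mathcal C_j).
$$
These sets are compact, and $h^j_\mu(\omega)\in\mathcal K_j$ for all $\mu$ and $\omega$. Hence $F$ is bounded.

*Convergence.* The maps $\Psi_j$ and $\Phi_j$ are Lipschitz on these compact sets. So $\delta_j=\sup_\omega\|h^j_{\mu_M}(\omega)-h^j_{\mu_\theta}(\omega)\|$ satisfies $\delta_0=0$ and
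$$
\delta_j\le C\delta_{j-1}+C\sup_{h\in\mathcal K_{j-1}}\Big\|\int\Psi_j\big(h,h^{j-1}_{\mu_\theta}(\omega')\big)\,(\mu_M-\mu_\theta)(d\omega')\Big\|.
$$
The integrand is bounded, nonrandom and uniformly Lipschitz in $h$. The strong law, applied on finite nets of $\mathcal K_{j-1}$, shows that the supremum tends to zero almost surely. Thus every $\delta_j\to0$.

*Analyticity.* Fix $\theta_0\in\mathbb R^d$. We show by induction on $j$ that the functions $\theta\mapsto h^j_{\mu_\theta}(\omega)$ extend holomorphically to one complex neighborhood of $\theta_0$, with a bound uniform in $\omega$. The case $j=0$ is trivial.

Relative to the product of $P$ and counting measure, $\mu_\theta$ has density $\prod_{k\le K}\sigma(z^{(k)}\theta^\top\phi)$, where $z^{(k)}$ are the individual choices. On $\{\|\operatorname{Im}\theta\|<1/B\}$ this density is holomorphic and has modulus at most one.

Assume the claim for $j-1$. By Cauchy's estimates, the extensions are Lipschitz in $\theta$ near $\theta_0$, uniformly in $\omega$. The map $\Psi_j$ has a bounded holomorphic extension to a complex neighborhood of $\mathcal K_{j-1}\times\mathcal K_{j-1}$. After shrinking the neighborhood of $\theta_0$, all its arguments lie there. The integral in the recursion is then holomorphic in $\theta$ and uniformly bounded. At $\theta_0$ it lies in $\mathcal C_j$, so by Cauchy's estimates it stays uniformly close to $\mathcal C_j$ nearby. Composing with a bounded holomorphic extension of $\Phi_j$ near $\mathcal K_{j-1}\times\mathcal C_j$ completes the induction.

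Therefore $\theta\mapsto F(\theta,\phi_q)-\theta^\top\phi_q$ is real analytic on $\mathbb R^d$. For $\phi_q\ne0$ it is unbounded, so it is not identically zero and its zero set is Lebesgue null. Since $\sigma$ is injective, the theorem follows. ∎

## B Proof of Theorem 2

Replacing $(\phi,\theta)$ by $(\Sigma^{-1/2}\phi,\Sigma^{1/2}\theta)$, we may assume $\Sigma=I$. We may also assume that the average risk is finite. The summands are i.i.d. given $(\theta,\phi_q)$, so $\mathbb E\psi^2\le M\,\mathbb E\hat o^2<\infty$.

Define
$$
\chi(\omega)=\int\psi(\omega,\phi)\,\phi\,P(d\phi),\qquad m(\theta)=\mathbb E[\chi(\omega_1)\mid\theta],\qquad \kappa=\rho^{-2}\,\mathbb E\langle\chi(\omega_1),\theta\rangle .
$$
By Lemma 3 and conditional independence,
$$
\mathbb E_\theta\mathcal R\ge\mathbb E\Big\|\frac1M\sum_l\chi(\omega_l)-\theta\Big\|^2
=\Big(1-\frac1M\Big)\mathbb E\|m\|^2+\frac1M\mathbb E\|\chi\|^2-2\kappa\rho^2+\rho^2 .
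$$
Since $\mathbb E\langle m,\theta\rangle=\kappa\rho^2$, Cauchy–Schwarz gives $\mathbb E\|m\|^2\ge\kappa^2\rho^2$.

Let $\Pi$ be the orthogonal projector onto the span of $\phi_1$. Given $\phi_1$, the reflection $\theta\mapsto2\Pi\theta-\theta$ preserves the prior and the value $\theta^\top\phi_1$. It therefore preserves the joint law of $(\theta,\omega_1)$, and so $\kappa\rho^2=\mathbb E\langle\chi,\Pi\theta\rangle$. As $\mathbb E\|\Pi\theta\|^2\le\rho^2/d$, Cauchy–Schwarz gives $\mathbb E\|\chi\|^2\ge d\kappa^2\rho^2$. Hence
$$
\mathbb E_\theta\mathcal R\ge\rho^2\Big(\frac{M+d-1}{M}\kappa^2-2\kappa+1\Big)\ge\frac{(d-1)\rho^2}{M+d-1}.\qquad∎
$$

## C Proof of Theorem 3

*Bias of the label.* Given $v$, the averages $z_l$ and $t_l$ are independent. Thus $\mathbb E_vo_l=v(1+\gamma_K(v))$, where
$$
\gamma_K(v)=\tau(v)\,\mathbb E_v\frac1{t_l}-1=\mathbb E_v\frac{(t_l-\tau(v))^2}{\tau(v)\,t_l}>0 .
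$$
Cauchy–Schwarz and Lemma 1 give $\gamma_K(v)\le C(1+|v|)^2/K$. The central limit theorem and Fatou's lemma give
$$
\liminf_{K\to\infty}K\gamma_K(v)\ge\operatorname{Var}_v(t)/\tau(v)^2>0. \tag{8}
$$

Define
$$
m_K(\theta)=\mathbb E[o_l\phi_l\mid\theta]=\Sigma\theta+\mathbb E_\phi[\gamma_K(v)\,v\,\phi],\qquad S_K=\mathbb E_{\mathcal H}[m_Km_K^\top],\qquad \Gamma_K=\mathbb E_{\mathcal H}\operatorname{Cov}(o_l\phi_l\mid\theta).
$$
Since $|o_l|\le1/(2t_l)$, Lemma 1(b) gives $\mathbb E[\|o_l\phi_l\|^2\mid\theta]\le Cs^2$. So $S_K$ and $\Gamma_K$ are bounded uniformly in $K$. By dominated convergence, $S_K\to\Sigma\,\mathbb E_{\mathcal H}[\theta\theta^\top]\Sigma\succ0$. Hence there are $K_0$ and $c_0>0$ with $S_K\succeq c_0I$ for all $K\ge K_0$.

Suppose $\mathcal H$ has full support. The map $m_K$ is continuous by (2), and $x^\top m_K(x)\ge x^\top\Sigma x>0$ for $x\ne0$. So $x^\top m_K(\theta)>0$ on a set of positive $\mathcal H$-measure, and $S_K\succ0$ for every $K$. We may then take $K_0=1$.

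*The minimizer.* The demonstrations and the query are independent given $\theta$, so
$$
\mathcal L_{N,K}(U)=\tfrac12\operatorname{tr}\big(U^\top(S_K+\Gamma_K/N)\,U\Sigma\big)-\operatorname{tr}(US_K)+\text{const}.
$$
We have $S_K+\Gamma_K/N\succeq\frac1N\mathbb E[o_l^2\phi_l\phi_l^\top]\succ0$, because $\mathbb E_vo_l^2>0$ for all $v$. So the loss is strongly convex. Its minimizer is $U^*_{N,K}=(S_K+\Gamma_K/N)^{-1}S_K\Sigma^{-1}$, which gives
$$
\Sigma^{-1}-U^*_{N,K}=\frac1N\,(S_K+\Gamma_K/N)^{-1}\Gamma_K\Sigma^{-1}. \tag{9}
$$

*Part (i).* The upper bound follows from (9) and $S_K\succeq c_0I$. For the lower bound, let $\Pi$ project onto the span of $\phi_l$. If $d\ge2$, then $I-\mathbb E\Pi\succ0$, since otherwise $\phi_l$ would lie almost surely on one line. Therefore
$$
\operatorname{tr}\Gamma_K=\mathbb E\|o_l\phi_l-m_K\|^2\ge\mathbb E\|(I-\Pi)m_K\|^2=\operatorname{tr}\big((I-\mathbb E\Pi)S_K\big)
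$$
is bounded away from zero for $K\ge K_0$. The matrices $S_K+\Gamma_K/N$ are uniformly bounded, so (9) has norm $\Omega(1/N)$.

*Part (ii).* The variance of $\tilde\theta$ is $O(1/M)$. Its bias is
$$
(U^*_{N,K}-\Sigma^{-1})^\top m_K(\theta)+\Sigma^{-1}\mathbb E_\phi[\gamma_K(v)v\phi]=O(1/N+1/K).
$$

*Part (iii).* By the last display and Cauchy–Schwarz, the limit equals
$$
\big\|\Sigma^{-1}\mathbb E_\phi[\gamma_K(v)v\phi]\big\|_\Sigma^2\ \ge\ \big(\mathbb E_\phi[\gamma_K(v)v^2]\big)^2\big/\|\theta\|_\Sigma^2 .
$$
The left side is $O(K^{-2})$. The right side is positive for every $K$, and it is $\Omega(K^{-2})$ by (8) and Fatou's lemma. ∎

## D Proof of Theorem 4 and Corollary 1

Write $D=3^L$, $J=J(\theta)$, $V=V(\theta)$ and $G=A/\nu$. The choice of $\nu$ ensures $0\preceq G\preceq I$ and $\|b/\nu\|\le1/(2B)$. We use $\|\cdot\|_{L^k}$ for the $L^k$ norm of the Euclidean or Frobenius norm.

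*Step 1: what the network computes.* Define complex polynomials in a real variable $x$ by
$$
q_0=1,\qquad g_j(x)=3^jx\,|q_j(x)|^2,\qquad q_{j+1}=(1-\alpha g_j)\,q_j .
$$
Since $2\operatorname{Re}\alpha=1$ and $|\alpha|^2=\frac13$,
$$
g_{j+1}=3g_j|1-\alpha g_j|^2=3g_j-3g_j^2+g_j^3,\qquad\text{that is,}\qquad 1-g_{j+1}=(1-g_j)^3 .
$$
Thus $1-g_L(x)=(1-x)^D$, and $p(x):=3^L|q_L(x)|^2=\sum_{k<D}(1-x)^k$.

We claim that after $j$ layers (6), each $\zeta_n$ equals $q_j(G)$ times its initial value. Suppose this holds for $j$, and write $q_j(G)=Q+\mathrm iQ'$. The matrices $Q$ and $Q'$ are real polynomials in $G$, so they are symmetric and commute with $G$. Hence
$$
\frac{3^j}M\sum_l(u_lu_l^\top+u_l'u_l'^\top)=3^j(QGQ+Q'GQ')=g_j(G),
$$
which proves the claim for $j+1$.

After layer (5) we have $e_l=\sqrt{w_l}(o_l-\tilde\theta^\top\phi_l)$ and $e_q=-\tilde\theta^\top\phi_q$. In layer (7) we have $3^L(u_l^\top u_q+u_l'^\top u_q')=\sqrt{w_l}\,\phi_l^\top p(G)\phi_q$. Since $\frac1M\sum_lw_lo_l\phi_l=b/\nu$, the output is $\hat\theta^\top\phi_q$, where
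$$
\hat\theta=\tilde\theta+p(G)\big(b/\nu-G\tilde\theta\big)=T\tilde\theta+p(G)\,b/\nu,\qquad T:=(I-G)^D. \tag{10}
$$
In particular, $\mathcal R_L=\mathbb E\|\hat\theta-\theta\|_\Sigma^2$.

*Step 2: the leading term.* Let $\epsilon_l=z_l/2-v_lt_l$ and $\xi=b-A\theta=\frac1M\sum_l\epsilon_l\phi_l$. Lemma 1(c) gives
$$
\mathbb E\xi=0,\qquad\mathbb E[\xi\xi^\top]=J/(MK). \tag{11}
$$
Hence $\mathbb E\|J^{-1}\xi\|_\Sigma^2=V/(MK)$. Put $\Delta=\hat\theta-\theta-J^{-1}\xi$. By the triangle inequality,
$$
\big|\sqrt{\mathcal R_L}-\sqrt{V/(MK)}\big|\le B\|\Delta\|_{L^2}. \tag{12}
$$

*Step 3: fourth moments.* Let $\eta_l=\phi_l^\top J^{-1}\phi_l$. Then $\eta_l\le4B^2s/\lambda$ and $\mathbb E[\tau(v_l)\eta_l]=d$, so $\mathbb E[\tau(v_l)\eta_l^2]\le Cs$.

Set $Y_l=\epsilon_lJ^{-1/2}\phi_l$ and $Y_l'=t_l\phi_l\phi_l^\top J^{-1/2}$. We have $\|Y_l\|^2=\epsilon_l^2\eta_l$ and $\|Y_l'\|_F^2\le B^2t_l^2\eta_l$. Conditioning on $\phi_l$ and using Lemma 1,
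$$
\mathbb E\|Y_l\|^2=\frac dK,\qquad\mathbb E\|Y_l\|^4\le\frac{Cs}{K^2},\qquad\mathbb E\|Y'_l\|_F^2\le C,\qquad\mathbb E\|Y'_l\|_F^4\le Cs .
$$
Apply Lemma 2 to $Y_l$ and to $Y_l'-\mathbb EY_l'$. Since $M\ge s$ and $\mathbb EA=J$,
$$
\|J^{-1/2}\xi\|_{L^4}\le\frac{C}{\sqrt{MK}},\qquad\|(A-J)J^{-1/2}\|_{L^4}\le\frac C{\sqrt M}. \tag{13}
$$
Lemma 1(b) also gives $\|\tilde\theta\|_{L^4}\le RB\|o_1\|_{L^4}\le Cs$. This proves $\mathcal R_{\rm one}\le Cs^2$.

*Step 4: a good event.* Lemma 1(b) gives $\mathbb E[1/t_l\mid\phi_l]\le C_0s$ for an absolute constant $C_0$. By Markov's inequality, the matrices
$$
X_l=\mathbf 1\{t_l\ge1/(2C_0s)\}\,\phi_l\phi_l^\top
$$
satisfy $\mathbb EX_l\succeq\frac\lambda2I$.

We use the matrix Chernoff bound (Tropp, 2012). For independent $d\times d$ matrices with $0\preceq X_l\preceq B^2I$ and $\mu=\lambda_{\min}(\sum_l\mathbb EX_l)$, it states that
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le\mu/2\Big)\le d\,e^{-\mu/(8B^2)}.
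$$
Here $\mu\ge M\lambda/2$ and $A\succeq(2C_0sM)^{-1}\sum_lX_l$. In addition, Lemma 1(a) gives $\mathbb P(\sum_lt_l>M)\le(e^{-1}\mathbb Ee^{t_1})^M\le2^{-M}$. Therefore the event
$$
\mathcal E=\Big\{\nu=B^2\ \text{ and }\ A\succeq\frac{\lambda}{8C_0s}I\Big\}
$$
satisfies $\mathbb P(\mathcal E^c)\le de^{-M\lambda/(16B^2)}+2^{-M}$.

*Step 5: the remainder.* On $\mathcal E$ we have $\|A^{-1}\|\le Cs$, $\|T\|\le e^{-cD/s}$, $\|I-T\|\le1$ and $p(G)/\nu=(I-T)A^{-1}$. Substituting $b=A\theta+\xi$ into (10) gives
$$
\Delta=T\big(\tilde\theta-\theta-J^{-1}\xi\big)+(I-T)A^{-1}(J-A)J^{-1}\xi .
$$
By (13) and Cauchy–Schwarz,
$$
\|\Delta\mathbf 1_{\mathcal E}\|_{L^2}\le\frac{e^{-cD/s}}{\sqrt\lambda}\Big(\sqrt{\mathcal R_{\rm one}}+\sqrt{V/(MK)}\Big)+\frac{Cs}{M\sqrt K}.
$$

On the whole sample space, $\|T\|\le1$ and $\|p(G)\|\le D$. So (10) gives
$$
\|\Delta\|\le\|\tilde\theta\|+\frac D{2B}+\|\theta\|+\|J^{-1}\xi\|,
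$$
and Step 3 yields $\|\Delta\|_{L^4}\le C(s+D)$. Hence, after decreasing $c$,
$$
\|\Delta\mathbf 1_{\mathcal E^c}\|_{L^2}\le\|\Delta\|_{L^4}\,\mathbb P(\mathcal E^c)^{1/4}\le C(s+D)e^{-cM}.
$$
Together with (12), these two bounds prove Theorem 4.

*Proof of Corollary 1.* For either choice of $L$ and all large $M$, we have $e^{-cD/s}\le1/(MK)$. The condition $K\le e^{cM}$ gives $D=O(M^2)$ and $e^{-cM}\le e^{-cM/2}/\sqrt K$. Every term on the right side of Theorem 4 is therefore $O(1/(M\sqrt K))$. Divide by $\sqrt{V/(MK)}$, use $V\ge4d$, and square. ∎

## E Proof of Theorem 5

*Part (i).* We use the van Trees argument (Gill and Levit, 1995). Let $\delta=(MK)^{-1/4}$ and give $\theta$ the prior density
$$
\varrho(\theta)=\prod_{j=1}^d\frac1\delta\cos^2\frac{\pi(\theta_j-\theta_{0,j})}{2\delta}\qquad\text{on }\|\theta-\theta_0\|_\infty\le\delta .
$$
Its Fisher information is $\pi^2\delta^{-2}I$. We may assume that the Bayes risk is finite. By Lemma 3, it suffices to bound $\mathbb E\|\check\theta-\theta\|_\Sigma^2$ from below for an arbitrary estimator $\check\theta$.

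By (2), the likelihood of all individual responses, relative to $\theta=0$, is $p_\theta=\exp\big(MK(\theta^\top b-\frac12\theta^\top A\theta)\big)$. Put
$$
Z=\nabla_\theta\log(p_\theta\varrho)=MK\,\xi+\nabla\log\varrho .
$$
Applying (11) conditionally on $\theta$ gives
$$
\mathcal I:=\mathbb E[ZZ^\top]=MK\,\mathbb E_\varrho J(\theta)+\pi^2\delta^{-2}I .
$$
Since $\varrho$ vanishes on the boundary of the cube, integration by parts in $\theta$ gives $\mathbb E[(\check\theta-\theta)Z^\top]=I$. The second-moment matrix of $\check\theta-\theta-\mathcal I^{-1}Z$ is positive semidefinite, so
$$
\mathbb E[(\check\theta-\theta)(\check\theta-\theta)^\top]\succeq\mathcal I^{-1}.
$$
The supremum of the risk over the cube is thus at least $\operatorname{tr}(\Sigma\mathcal I^{-1})$. Finally, $\mathcal I/(MK)\to J(\theta_0)$ because $J$ is continuous.

With binary labels only, the score of one response is $\big(\frac{1+z}2-\sigma(v)\big)\phi$. It is centered given $\phi$ and has covariance $\mathbb E[\sigma'(v)\phi\phi^\top]$. The same argument applies with this matrix in place of $J$.

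*Part (ii).* Draw one prompt from $(P,\theta)$. Multiplying all its features by $a$, while keeping the choices and times, produces a prompt from $(P_a,\theta/a)$. The target $v_q=\theta^\top\phi_q$ is the same for every $a$.

Let $f(a)$ be the output on this prompt. The prompt entries are affine in $a$ and each layer (3) is cubic. So $f$ is a polynomial of degree at most $D=3^\ell$ with random coefficients. The value $f(0)$ depends only on the choices and times of the demonstrations, so it is independent of $v_q$.

We may assume that the supremum $\mathcal R^*$ in the statement is finite. Interpolation at $D+1$ points of $[\frac12,1]$ then shows that the coefficients of $f$ are square integrable. Thus $g(a)=\operatorname{Cov}(v_q-f(a),v_q)$ is a polynomial of degree at most $D$, with
$$
g(0)=\operatorname{Var}(v_q),\qquad|g(a)|\le\sqrt{\mathcal R^*\operatorname{Var}(v_q)}\quad\text{for }a\in[\tfrac12,1].
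$$
A real polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded outside that interval by $|T_D|$, where $T_D$ is the Chebyshev polynomial (Rivlin, 1990). The map $a\mapsto4a-3$ sends $[\frac12,1]$ to $[-1,1]$ and $0$ to $-3$. Also $|T_D(-3)|\le(3+\sqrt8)^D\le6^D$. Hence $\operatorname{Var}(v_q)\le6^D\sqrt{\mathcal R^*\operatorname{Var}(v_q)}$, which is the claim. ∎

## F Useful Lemmas

**Lemma 1.** *Let $\bar z$ and $\bar t$ be the mean choice and time of $K\ge1$ independent responses with drift $v$. Put $\bar\epsilon=\bar z/2-v\bar t$ and $\tau=\tau(v)$. There is an absolute constant $C$ such that, for $k\in\{1,2,3,4\}$:*

*(a) $\frac1{4+2|v|}\le\tau\le\frac14$, $\ \mathbb E\bar t^{\,k}\le C\tau$, and $\mathbb Ee^{\bar t}\le e/2$;*

*(b) $\mathbb E\bar t^{\,-k}\le C(1+|v|)^k$;*

*(c) $\mathbb E\bar\epsilon=0$, $\ \mathbb E\bar\epsilon^2=\tau/K$, $\ \mathbb E\bar\epsilon^4\le C\tau/K^2$, and $\mathbb E(\bar t-\tau)^4\le C/K^2$.*

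*Proof.* By Jensen's inequality, it suffices to prove (a) and (b) for $K=1$.

(a) The bounds on $\tau$ follow from $x/(1+x)\le\tanh x\le x$ for $x\ge0$. By (2), the law of $t$ under $\mathbb P_v$ is its law under $\mathbb P_0$ reweighted by the nonincreasing function $e^{-v^2t/2}$. The same relation holds between the two size-biased laws. Such a reweighting cannot increase the mean of a nondecreasing function. Hence
$$
\frac{\mathbb E_vt^k}{\mathbb E_vt}\le\frac{\mathbb E_0t^k}{\mathbb E_0t},\qquad\mathbb E_ve^t\le\mathbb E_0e^t=\frac1{\cos(1/\sqrt2)}<\frac e2 .
$$

(b) For $\beta\ge0$ put $x=\sqrt{v^2+2\beta}-|v|$, so that $\beta=x|v|+x^2/2$. Then (2) gives $\mathbb E_ve^{-\beta t}\le2e^{-x/2}$. Therefore
$$
\mathbb E_vt^{-k}=\int_0^\infty\frac{\beta^{k-1}}{(k-1)!}\,\mathbb E_ve^{-\beta t}\,d\beta\le2\int_0^\infty\Big(x|v|+\frac{x^2}2\Big)^{k-1}(|v|+x)\,e^{-x/2}\,dx\le C(1+|v|)^k .
$$

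(c) For one response, $z/2-vt=W(t)$. Wald's identities give $\mathbb EW(t)=0$ and $\mathbb EW(t)^2=\tau$. The Burkholder–Davis–Gundy inequality and (a) give $\mathbb EW(t)^4\le C\,\mathbb Et^2\le C\tau$. Now apply Lemma 2 to $W(t)$ and to $t-\tau$. ∎

**Lemma 2.** *For i.i.d. centered random vectors $Y_1,\dots,Y_n$ in a Euclidean space,*
$$
\mathbb E\Big\|\frac1n\sum_iY_i\Big\|^4\le\frac{3(\mathbb E\|Y_1\|^2)^2}{n^2}+\frac{\mathbb E\|Y_1\|^4}{n^3}.
$$

*Proof.* Expand $\sum_{i,j,k,l}\mathbb E[\langle Y_i,Y_j\rangle\langle Y_k,Y_l\rangle]$. A term vanishes if some index occurs exactly once. There remain $n$ terms equal to $\mathbb E\|Y_1\|^4$ and $3n(n-1)$ terms that are each at most $(\mathbb E\|Y_1\|^2)^2$. ∎

**Lemma 3.** *Let $\hat o=f(\omega_1,\dots,\omega_M,\phi_q)$ have finite risk, and define the estimator*
$$
\check\theta=\Sigma^{-1}\int f(\omega_1,\dots,\omega_M,\phi)\,\phi\,P(d\phi).
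$$
*Then $\mathcal R(\theta)\ge\mathbb E\|\check\theta-\theta\|_\Sigma^2$.*

*Proof.* Given the demonstrations, $\phi\mapsto\check\theta^\top\phi$ is the orthogonal projection of $f$ onto the linear functions in $L^2(P)$. The target $\phi\mapsto\theta^\top\phi$ lies in that subspace, so projecting does not increase the distance to it. ∎
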